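# Discretization Drift Makes Alternating Gradient Descent Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretization drift is usually blamed for unstable adversarial training, and on bilinear games the best that alternating updates can do is cycle like the continuous flow. We show that this changes once a player has two layers. In zero-sum games that are homogeneous in each player, the flow conserves an energy and simultaneous gradient descent increases it. The drift of alternating gradient descent dissipates it, unless both degrees of homogeneity equal one. We use this to prove global last-iterate convergence of unregularized Wasserstein GANs at a small constant learning rate. With a two-layer linear discriminator, the generator's features converge to those of the data. With a wide leaky ReLU discriminator, the generator learns the weights of a separated Gaussian mixture. For mixtures with the linear discriminator the flow never learns the data, so the drift is the cause of convergence. On a two-layer Dirac-GAN the rate is $t^{-1/5+o(1)}$.

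## 1. Introduction

Generative adversarial networks (GANs) are normally trained with alternating updates, but the standard theory gives no reason for these updates to converge when the underlying flow does not. On bilinear games they stay bounded and cycle (Bailey et al., 2020). On the Dirac-GAN their linearization has eigenvalues on the unit circle (Mescheder et al., 2018).

Rosca et al. (2021) computed the *discretization drift* (DD) of gradient descent in two-player games. They split it into self terms and interaction terms, and found that alternating the updates, or canceling the interaction terms, greatly improves GAN training. Their theorems control a single update. We determine what the drift does over an entire run, for a class of nonconvex–nonconcave games. The self terms, which vanish on bilinear games, act as friction when a player is deep.

**Contributions:** Our main results are Theorems 3.1, 4.1 and 5.1. They concern plain alternating gradient descent, with no momentum, extrapolation, averaging or penalty.

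- The gradients are square-summable from every initialization, for players of any depth beyond the bilinear case (Section 3).
- The same holds for the explicit regularizer of Rosca et al. (2021), with their coefficients (Section 3.2).
- Unregularized Wasserstein GANs with two-layer linear discriminators converge globally, including games where the flow and simultaneous updates fail (Section 4).
- Global convergence extends to leaky ReLU discriminators that learn their features (Section 5).

## 2. Background

**Backward error analysis:** Let a discriminator $\phi$ maximize $E(\phi,\theta)$ and a generator $\theta$ minimize it. Write $f=\nabla_\phi E$ and $g=\nabla_\theta E$. The *flow* is $\dot\phi=f$, $\dot\theta=-g$. By Corollary 6.2 of Rosca et al. (2021), one alternating update with learning rate $h$ follows, with error $O(h^3)$, the flow of the modified losses
$$\tilde L_1=-E+\tfrac h4|f|^2-\tfrac h4|g|^2,\qquad \tilde L_2=E+\tfrac h4|f|^2+\tfrac h4|g|^2. \tag{1}$$
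Each player's own gradient norm is its *self term*, and the opponent's is its *interaction term*.

**Homogeneous networks:** If $E$ is positively homogeneous of degree $L$ in $\phi$, Euler's identity gives $\langle\phi,f\rangle=LE$. This applies to the Wasserstein objective $E=\mathbb E_{p^*}D_\phi-\mathbb E_{p_\theta}D_\phi$ when $D_\phi$ is a bias-free linear or leaky ReLU network with $L$ layers. By *unregularized* we mean that no constraint or penalty is placed on $D_\phi$.

## 3. Discretization drift in homogeneous games

**Definition 3.1.** A game is *star-shaped* if, for some choice of origin and symmetric matrices $P,Q\succeq0$,
$$\langle P\phi,\nabla_\phi E\rangle\;\le\;E\;\le\;\langle Q\theta,\nabla_\theta E\rangle. \tag{2}$$
It is *homogeneous* if both are equalities. Its *energy* and *margin* are
$$H=\langle\phi,P\phi\rangle+\langle\theta,Q\theta\rangle,\qquad \nu=1-\tfrac12(\|P\|+\|Q\|).$$

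We assume that $\nabla E$ is bounded and Lipschitz on each sublevel set of $H$. For degrees of homogeneity $L,K\ge1$ we take $P=I/L$ and $Q=I/K$, so $\nu>0$ unless $L=K=1$. The algorithm does not need to know the origin.

In a homogeneous game the flow conserves $H$. A simultaneous update increases $H$ by exactly $h^2(\langle f,Pf\rangle+\langle g,Qg\rangle)$.

### 3.1 Alternating updates

Alternating gradient descent is
$$\phi_{t+1}=\phi_t+hf_t,\qquad\theta_{t+1}=\theta_t-hg_t, \tag{3}$$
where $f_t=\nabla_\phi E(\phi_t,\theta_t)$ and $g_t=\nabla_\theta E(\phi_{t+1},\theta_t)$. Unequal learning rates reduce to this case by rescaling each player's parameters, which preserves $P$ and $Q$.

**Theorem 3.1.** *Consider a star-shaped game with $\nu>0$. For every initialization and all sufficiently small $h>0$, the updates (3) satisfy $H_t\le H_0+\frac12$ for all $t$, and*
$$\sum_{t=0}^\infty\big(|f_t|^2+|g_t|^2\big)\le\frac{2H_0+1}{\nu h^2}.$$

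*Remark:* The condition $\nu>0$ is sharp. The game $E=\phi\theta$ has $\nu=0$, and (3) conserves $\phi^2+\theta^2+h\phi\theta$.

An important example is a *mixture generator*, which learns the weights of fixed distributions $\pi_1,\dots,\pi_n$. Assume that the data $p^*$ is such a mixture. Placing the origin at the true weights gives $p_\theta=p^*+\sum_i\theta_i\pi_i$, where $\theta$ ranges over the subspace $\sum_i\theta_i=0$. With a discriminator of degree $L\ge2$, the Wasserstein game is homogeneous with $\nu\ge\frac14$.

*Remark:* If the true weights are positive, our convergence results for alternating updates also hold when the weights are projected onto the simplex (Appendix A.3). On the simplex, (2) holds for every objective $\mathbb E_{p^*}l(D_\phi)+\mathbb E_{p_\theta}l(-D_\phi)$ with $l$ concave and $l(0)=0$, because $sl'(s)\le l(s)$ and $l(s)+l(-s)\le0$. This includes the original GAN loss, up to a constant.

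### 3.2 Simultaneous updates with explicit regularization

**Theorem 3.2.** *Consider a homogeneous $C^2$ game, and simultaneous gradient descent on*
$$L_1=-E+\tfrac{\tau h}4|g|^2,\qquad L_2=E+\tfrac{\tau h}4|f|^2.$$
*If $\nu_\tau=\tau-\frac12(\|P\|+\|Q\|)>0$, the conclusion of Theorem 3.1 holds with $\nu_\tau$ in place of $\nu$ and both gradients evaluated at $(\phi_t,\theta_t)$.*

*Remark:* Canceling the interaction terms corresponds to $\tau=1$. This value is exactly at the threshold for bilinear games and strictly above it for deeper ones.

### 3.3 Sketch of the proofs

Take $P=I/L$ and $Q=I/K$.

**Step 1:** Along the flow of the modified losses (1), Euler's identity gives
$$\dot H=\underbrace{-h\big(1-\tfrac1L\big)|f|^2-h\big(1-\tfrac1K\big)|g|^2}_{\text{self terms}}\;\underbrace{-\,h\big(|f|^2-|g|^2\big)}_{\text{interaction terms}}.$$

**Step 2:** To leading order, $|f|^2-|g|^2=\dot E$, so the interaction terms cannot accumulate. Adding a suitable multiple of $hE$ to $H$ absorbs them and shares one player's friction with the other.

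**Step 3:** We repeat the calculation on the discrete updates. Every error is $O(h^3)(|f|^2+|g|^2)$, so the friction dominates at all times. Full proofs are in the Supplementary Material.

## 4. Analysis of Wasserstein GANs

Small gradients do not imply that the generator has learned anything. A two-layer discriminator with zero weights is stationary against every generator, and the friction pulls toward zero weights. We show that training nevertheless succeeds.

Let $\chi(x)\in\mathbb R^d$ be a feature map, and let $D(x)=a^\top W\chi(x)$ with $a\in\mathbb R^m$ and $W\in\mathbb R^{m\times d}$. Then
$$E=a^\top W r(\theta),\qquad r(\theta)=\mathbb E_{p^*}\chi-\mathbb E_{p_\theta}\chi. \tag{4}$$

**Assumption G.** The Jacobian $J$ of $r$ satisfies $J(\theta)Q\theta=r(\theta)$ for some $0\preceq Q\preceq I$. On each set where $\langle\theta,Q\theta\rangle$ is bounded, $J$ is bounded and Lipschitz, and $JJ^\top\succeq kI$ for some $k>0$.

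Two families of generators satisfy this assumption.

- *Mixture generators with arbitrary features.* Here $r$ is linear and $Q=I$. We restrict $W$ to the range of $r$, since the rest of $W$ neither moves nor enters $E$.
- *Neural generators $N_v(z)+b$ with $\chi(x)=x$ and arbitrary integrable data.* The origin is $v=0$, $b=\mathbb E_{p^*}x$, and the bias gives $k=1$. With Gaussian $z$, the network $N_v$ can be a bias-free linear or squared-ReLU network of any depth, with $Q=\mathrm{diag}(I/K,I)$ for its degree $K$. It can also be a one-hidden-layer tanh network, with $Q$ the projection onto the output weights and bias.

**Theorem 4.1.** *Under Assumption G, suppose the matrix $(a_0\;\,W_0)$ has rank $d+1$. Then, for all sufficiently small $h>0$, alternating gradient descent on (4) satisfies $r(\theta_t)\to0$.*

The rank condition holds for almost every initialization when $m\ge d+1$. If the features identify the mixture weights, the generator therefore converges to $p^*$.

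**Theorem 4.2.** *Suppose $r$ is linear and $r(\theta_0)\ne0$.*

1. *Along the flow, $r$ does not tend to zero.*
2. *For any $h>0$, simultaneous gradient descent cannot stay bounded with $r(\theta_t)\to0$, unless it lands exactly on an equilibrium after finitely many steps.*

*Remark:* For mixtures, alternating updates thus learn the data's features at every small positive learning rate, although their limit as $h\to0$ does not. The limits $h\to0$ and $t\to\infty$ do not commute.

### 4.1 Dirac-GAN: the exact exponent

Take the Wasserstein Dirac-GAN, with data at $0$ and generator at $\theta$. Factor the discriminator as $D(x)=-awx$, so that $E=aw\theta$.

**Theorem 4.3.** *There is an absolute constant $c>0$ such that, if $0<|a_0^2-w_0^2|\le c\,\theta_0^2$ and $h$ is sufficiently small, alternating gradient descent satisfies*
$$|(a_t,w_t,\theta_t)|=t^{-1/5+o(1)}.$$

The generator swings between the two sides of the data. Each swing loses a little amplitude, and the discriminator takes longer each time to change sign.

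## 5. Extension to leaky ReLU discriminators

Consider a mixture generator with components $\pi_i=\mathcal N(\mu_i,\Sigma_i)$ on $\mathbb R^d$, where $\Sigma_i\succ0$. Let $\sigma(s)=\max(s,\gamma s)$ with $0\le\gamma\le1$.

The discriminator is the infinitely wide network $D(x)=\mathbb E_{(a,w)}[a\,\sigma(w^\top x)]$, initialized with $a=0$ and $w\sim\mathcal N(0,I)$. Set
$$F_\theta(w)=\mathbb E_{p^*}\sigma(w^\top x)-\mathbb E_{p_\theta}\sigma(w^\top x).$$
Both layers are trained in the mean-field scaling, so each unit follows
$$a_{t+1}=a_t+hF_{\theta_t}(w_t),\qquad w_{t+1}=w_t+ha_t\nabla F_{\theta_t}(w_t). \tag{5}$$
Let $s_{\min}$ be the minimum of $|\sum_iu_i\mu_i|$ over unit vectors $u$. We call the mixture *separated* if
$$\kappa:=\gamma s_{\min}-\tfrac{1-\gamma}2\sqrt n\,\max_i\|\Sigma_i\|^{1/2}>0.$$

**Theorem 5.1.** *For every $\theta_0$ and all sufficiently small $h>0$, alternating gradient descent has square-summable gradients. Moreover:*

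1. *If the mixture is separated, the weights converge to the true weights.*
2. *For any mixture, if $\theta_t$ converges to some $\bar\theta$, then $F_{\bar\theta}\equiv0$. That is, no network of this form distinguishes the limit from the data.*

**Corollary 5.2.** *Part 1 also holds for a finite network made of any number of leaky ReLU units with $|a_0|<|w_0|$, together with linear units whose initial vectors $(a_0,w_0)$ span $\mathbb R^{d+1}$.*

*Remark:* With two components and $F_{\theta_0}\not\equiv0$, the flow in Theorem 5.1 is periodic. Indeed $E=\theta g(\phi)$, so $\phi$ moves along a fixed gradient curve $\Phi(\xi)$ of $g$, with $\dot\xi=\theta$ and $\ddot\xi=-g(\Phi(\xi))$. The function $g\circ\Phi$ is increasing and vanishes at $0$.

## 6. Related work

| Discriminator | Flow | Simultaneous | Alternating |
|---|---|---|---|
| One linear layer | does not converge | diverges | does not converge |
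| Two linear layers | does not converge | does not converge | **converges** |

*Table 1: Convergence to the data for an unregularized Wasserstein GAN with a mixture generator. The second row summarizes Theorems 4.1 and 4.2.*

**Backward error analysis:** Barrett & Dherin (2021) identified the self term in supervised learning. Rosca et al. (2021) extended the analysis to games, and Rosca & Deisenroth (2023) and Feng et al. (2026) treated general games and Adam. These are local approximations of the updates. Kunin et al. (2021) showed that finite learning rates break conservation laws such as those of Du et al. (2018). In our setting, breaking such a law produces global convergence. Qin et al. (2020) proposed to stabilize GANs by integrating the flow more accurately. Theorem 4.2 gives games where exact integration destroys convergence.

**Two-player games:** Alternating gradient descent is known to converge under strong convexity and concavity (Zhang et al., 2022; Lee et al., 2024), and with negative momentum in convex–concave games (Shugart et al., 2026). In matrix games its averages converge, but its last iterate need not (Nan et al., 2026). Condition (2) implies a weighted Minty condition, and conditions of that type give small gradients for extragradient methods (Diakonikolas et al., 2021). The bilinear game shows that a Minty condition alone does not suffice for (3). We know of no earlier global last-iterate theorem for plain alternating gradient descent in GANs whose flow fails to converge.

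**Proof techniques:** Correcting an energy by a multiple of $hE$ comes from the bilinear invariant of Bailey et al. (2020). Our treatment of projections follows an idea of Nan et al. (2025). The use of topological degree and Sard's theorem for wide networks is due to Chizat & Bach (2018), whose optimality theorem assumes that the dynamics converge. Part 1 of Theorem 5.1 needs no such assumption. The invariant cone for ReLU units appears, for flows, in Wojtowytsch (2020).

## 7. Discussion

Bilinear games are the usual model for adversarial dynamics, but among homogeneous games they are the borderline case in which the self terms vanish. One extra layer turns the drift of alternating updates into friction that is strong enough to train the GAN.

Our results use exact gradients, and the admissible learning rate depends on the initialization. They do not cover a neural generator playing against nonlinear features. Convergence to the data remains open for deeper discriminators and for finite networks with only ReLU units. Theorem 4.3 shows that convergence by drift can be slow, so explicit regularization may still be needed for speed.

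## References

- Bailey, Gidel, Piliouras (2020). Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*.
- Barrett, Dherin (2021). Implicit gradient regularization. *ICLR*.
- Chizat, Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
- Diakonikolas, Daskalakis, Jordan (2021). Efficient methods for structured nonconvex-nonconcave min-max optimization. *AISTATS*.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Feng, Ou, Wang (2026). Understanding dynamics of Adam in zero-sum games: an ODE approach. arXiv:2605.19392.
- Kunin, Sagastuy-Brena, Ganguli, Yamins, Tanaka (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*.
- Lee, Cho, Yun (2024). Fundamental benefit of alternating updates in minimax optimization. *ICML*.
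- Mescheder, Geiger, Nowozin (2018). Which training methods for GANs do actually converge? *ICML*.
- Nan, Das Gupta, Iyengar, Kroer (2025). On the O(1/T) convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855.
- Nan, Iyengar, Kroer, Das Gupta (2026). AltGDA achieves global O(1/T) ergodic convergence in matrix games. arXiv:2609.32995.
- Qin et al. (2020). Training generative adversarial networks by solving ordinary differential equations. *NeurIPS*.
- Rosca, Deisenroth (2023). Implicit regularisation in stochastic gradient descent: from single-objective to two-player games. arXiv:2307.05789.
- Rosca, Wu, Dherin, Barrett (2021). Discretization drift in two-player games. *ICML*.
- Shugart, Wang, Altschuler (2026). Negative momentum for convex-concave optimization. arXiv:2604.17145.
- Wojtowytsch (2020). On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. Preprint.
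- Zhang, Wang, Lessard, Grosse (2022). Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. *AISTATS*.

---

# Supplementary Material

**Notation:** A prime denotes the next iterate, and $\omega_t^2=|f_t|^2+|g_t|^2$.

## A. Proof of the energy theorems

### A.1 Alternating updates (Theorem 3.1)

Let $\beta$ bound $|\nabla E|$ and its Lipschitz constant on the convex set $\mathcal R=\{H\le H_0+1\}$. By (2), $|E|\le C$ on $\mathcal R$ for some $C$. For small $h$, both half-steps from a point with $H\le H_0+\frac12$ stay in $\mathcal R$.

**Step 1: One update.** Put $E_0=E(\phi,\theta)$, $E_1=E(\phi',\theta)$ and $E_2=E(\phi',\theta')$. Expanding $H'$ and using (2),
$$H'-H\le2h(E_0-E_1)+h^2\big(\|P\||f|^2+\|Q\||g|^2\big).$$
Smoothness gives
$$E_1-E_0\ge h\big(1-\tfrac{h\beta}2\big)|f|^2,\qquad E_1-E_2\ge h\big(1-\tfrac{h\beta}2\big)|g|^2.$$

**Step 2: The modified energy.** Let $c=\|Q\|+\nu$, so that $2-c=\|P\|+\nu$ and $0<c<2$. Define $\tilde H=H+chE$. If $h\beta\le\nu/2$, then
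$$\begin{aligned}\tilde H'-\tilde H&\le-(2-c)h(E_1-E_0)-ch(E_1-E_2)+h^2\big(\|P\||f|^2+\|Q\||g|^2\big)\\&\le-\tfrac\nu2h^2\omega^2.\end{aligned}\tag{A.1}$$

**Step 3: Induction.** Also require $4hC\le\frac12$. As long as (A.1) has applied, $H_{t+1}\le H_0+4hC\le H_0+\frac12$, so it applies again. Summing it gives $\frac\nu2h^2\sum_t\omega_t^2\le H_0+\frac12$. ∎

The proof uses the bounds on $E$ only along the update segments, and it is valid in Hilbert spaces.

### A.2 Explicit regularization (Theorem 3.2)

Differentiating the equalities in (2) gives $\langle P\phi,\nabla_\phi|g|^2\rangle=2|g|^2$ and $\langle Q\theta,\nabla_\theta|f|^2\rangle=2|f|^2$. The regularizers change each step by $O(h^2\omega)$. Hence
$$H'-H\le h^2(\|P\|-\tau)|f|^2+h^2(\|Q\|-\tau)|g|^2+O(h^3\omega^2),$$
$$E'-E=h(|f|^2-|g|^2)+O(h^2\omega^2).$$
For small $h$, the function $H+\frac h2(\|Q\|-\|P\|)E$ therefore decreases by at least $\frac12\nu_\tau h^2\omega^2$. Conclude as in Step 3. ∎

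### A.3 Projections

Suppose $Q=I$ and $E$ is affine in $\theta$. Let the generator start in, and be projected onto, a closed convex set containing the ball of radius $\varrho$ about the origin. Write $\theta'=\theta-hg-u$, where $u$ is an outward normal at $\theta'$. Then
$$\langle u,\theta'-\theta\rangle\ge0,\qquad\langle u,\theta'\rangle\ge\varrho|u|.$$
For small $h$ we have $|\theta'-\theta|\le\varrho/2$, so $\langle u,\theta\rangle\ge\varrho|u|/2$. It follows that
$$|\theta'|^2-|\theta|^2\le-2hE_1+|\theta'-\theta|^2-\varrho|u|,\qquad h(E_2-E_1)\le-|\theta'-\theta|^2.$$
Thus (A.1) holds with $h^2|g|^2$ replaced by $|\theta'-\theta|^2$ and with an extra term $-\varrho|u|$. Both $\sum|u_t|$ and $\sum\omega_t^2$ are therefore finite. In Appendices B.1 and C, projection only adds summable errors $O(|u_t|)$ to increments, which leaves those arguments unchanged.

## B. Two-layer linear discriminators

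### B.1 Proof of Theorem 4.1

The game is homogeneous with $P=I/2$. By Theorem 3.1, the sequences $a_t$, $W_t$ and $r_t=r(\theta_t)$ are bounded, and $\sum\omega_t^2<\infty$. In particular, $r_{t+1}-r_t\to0$. Decrease $h$ so that $h|r_t|<1$ for all $t$. The discriminator update is
$$a'=a+hWr,\qquad W'=W+har^\top,\qquad |f|^2=|Wr|^2+|a|^2|r|^2.$$

**Step 1: $\liminf|r_t|=0$.** Every row of $(a_t\;W_t)$ solves the same linear recursion
$$x_{t+1}=(I+hS_t)x_t,\qquad S_t=\begin{pmatrix}0&r_t^\top\\r_t&0\end{pmatrix}.$$
The initial rows span $\mathbb R^{d+1}$ and each step is invertible. So every solution, started at any time, is bounded.

Suppose $|r_t|\ge\delta>0$ for all large $t$. The symmetric matrix $I+hS_t$ has the eigenvalue $1+h|r_t|$ with unit eigenvector $\xi_t=(1,r_t/|r_t|)/\sqrt2$. Its other eigenvalues lie in $(0,1]$. It therefore maps the cone of half-angle $\pi/4$ about $\xi_t$ into the cone of half-angle $\arctan\frac1{1+h\delta}$.

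Since $\xi_{t+1}-\xi_t\to0$, a solution started in the first cone at a late time stays in the corresponding cones forever. Its component $\langle x_t,\xi_t\rangle$ is multiplied by at least $1+h\delta-o(1)$ at each step. This contradicts boundedness.

**Step 2: A band without degenerate equilibria.** The matrix $B=aa^\top-WW^\top$ satisfies
$$B'-B=h^2\big(Wrr^\top W^\top-|r|^2aa^\top\big)=O(\omega^2).$$
So it converges to some $B_\infty$. Let $s$ be the smallest modulus of a nonzero eigenvalue of $B_\infty$, with $s=1$ if there is none.

Suppose $\limsup|r_t|>0$. Choose $\delta>0$ with $2\delta<\limsup|r_t|$ and $4\delta^2<ks$. By Step 1, $|r_t|$ crosses the band $[\delta,2\delta]$ infinitely often.

At times in this band, $|a|\le\omega/\delta$, so $WW^\top=-B_\infty+o(1)$. Put $\Gamma=JJ^\top$. Since $kI\preceq\Gamma\preceq CI$, each eigenvalue of $W\Gamma W^\top$ is either $o(1)$ or at least $ks-o(1)$. Hence
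$$A=|r|^2I-W\Gamma W^\top$$
has a uniformly bounded inverse at late times in the band.

**Step 3: The band cannot be crossed.** In the band, $a$, $a'$, $Wr$ and all parameter increments are $O(\omega)$. Taylor expansion gives
$$r'-r=-h\Gamma W^\top a'+O(\omega^2).$$
For $\zeta=Wr+h|r|^2a$ we then obtain
$$\zeta'-\zeta=h|r|^2a+W(r'-r)+h|r|^2(a'-a)+O(\omega^2)=hAa'+O(\omega^2).$$
Let $X=\Gamma W^\top A^{-1}$. At consecutive late times in the band, $X'-X=O(\omega)$ and $\zeta'=O(\omega)$. Therefore
$$(r'+X'\zeta')-(r+X\zeta)=O(\omega^2).$$
These errors are summable and $\zeta\to0$ in the band, so $r$ changes by $o(1)$ during each late visit. Since single steps also tend to zero, a crossing requires a change of $\delta-o(1)$ during one visit. This contradicts Step 2. ∎

### B.2 Proof of Theorem 4.2

The component of $\theta$ in the kernel of $r$ is frozen. So we may assume $r=M\theta$ with $M$ invertible, and $\theta_0\ne0$.

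*The flow.* It conserves $B=aa^\top-WW^\top$ and $|a|^2+|\theta|^2$, and is therefore bounded. Suppose $\theta\to0$. Since $\ddot\theta$ is bounded, $\dot\theta=-M^\top W^\top a\to0$.

Any limit point $(\bar a,\bar W)$ then satisfies $\bar W^\top\bar a=0$ and $|\bar a|^2=|a_0|^2+|\theta_0|^2$. Thus $B\bar a=|\bar a|^2\bar a$, and $B$ has an eigenvalue greater than $|a_0|^2$. This contradicts $B\preceq a_0a_0^\top$.

*Simultaneous updates.* Suppose the iterates are bounded and $\theta_t\to0$. Then $g_t\to0$ as well. Since $|a|^2+|\theta|^2$ is nondecreasing, $|a_t|$ is eventually bounded away from zero. So $\Lambda=M^\top(W^\top W+|a|^2I)M$ is bounded and eventually uniformly positive definite. We have
$$\theta'=\theta-hg,\qquad g'=g+h\Lambda\theta+O(|\theta|^2),\qquad\Lambda'=\Lambda+O(|\theta|).$$
For $\Xi=|g|^2+\theta^\top\Lambda\theta$, this gives at late times
$$\Xi'=\Xi+h^2\big(|\Lambda\theta|^2+g^\top\Lambda g\big)+O(\Xi^{3/2})\ge\Xi.$$
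Since $\Xi\to0$, it must vanish eventually, and the iterate is then an equilibrium. ∎

## C. Proof of Theorem 5.1 and Corollary 5.2

The function $F_\theta$ is linear in $\theta$, homogeneous of degree one in $w$, and smooth for $w\ne0$. Write $\psi(a,w)=aF_\theta(w)$ and $\hat F=F_\theta(w)/|w|$.

**Step 1: Theorem 3.1 applies.** By (5) and $w^\top\nabla F=F$,
$$|w'|^2-a'^2=|w|^2-a^2+h^2\big(a^2|\nabla F|^2-F^2\big)\ge(1-h^2\hat F^2)\big(|w|^2-a^2\big).$$
The same holds for shorter steps. While $\theta$ is bounded and $h$ is small, every update segment therefore stays in the cone $|a|<|w|$. On this cone, $|\nabla\psi|\le C|\theta|\,|(a,w)|$ and $\|\nabla^2\psi\|\le C|\theta|$.

The induction of A.1 now applies, with $\phi$ in $L^2$ of the initial distribution, $P=I/2$ and $Q=I$. So $\theta_t$ and $\mathbb E|(a_t,w_t)|^2$ are bounded, $\sum\omega_t^2<\infty$, and $\theta_{t+1}-\theta_t\to0$. Let $\Omega$ be the compact set of limit points of $\theta_t$.

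**Step 2: An escape lemma.** *The following two statements cannot both hold:*

- (i) *$F_\theta\not\equiv0$ for all $\theta\in\Omega$.*
- (ii) *There are arbitrarily small $\epsilon>0$ such that, for every $\theta\in\Omega$, neither $2\epsilon$ nor $-2\epsilon$ is a critical value of $F_\theta$ on the unit sphere.*

Assume both. By (i), there is $m_0>0$ with $\max_{|w|=1}|F_{\theta_t}(w)|\ge m_0$ at late times. Fix $\epsilon$ as in (ii), so small that
$$\tfrac h2\big(\tfrac12m_0^2-4\epsilon^2\big)>2\epsilon.\tag{C.1}$$

Let $q=\psi/(a^2+|w|^2)$, and let $q_t$ be its value for a given unit at time $t$. The update is positively homogeneous, so we may normalize $x=(a,w)$ to unit length. Then $\nabla\psi=2qx+\nabla q$ with $\nabla q\perp x$. The next iterate is a positive multiple of $x+\frac h{1+2hq}\nabla q$. The Hessian of $q$ is bounded on the segment to this point, so for small $h$,
$$q_{t+1}\ge q_t+\tfrac h2|\nabla q(x)|^2-C|\theta_{t+1}-\theta_t|.\tag{C.2}$$

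A critical point of $q$ satisfies $F=2qa$ and $a\nabla F=2qw$. If $q\neq0$, these equations force $|a|=|w|$, $\nabla F\parallel w$ and $|\hat F|=2|q|$. By (ii) and compactness, $|\nabla q|$ is bounded away from zero near the levels $q=\pm\epsilon$ at late times. By (C.2), there is a time $t_0$ after which each of the conditions $q_t\ge\epsilon$ and $q_t\ge-\epsilon$, once true, stays true.

*No unit has $q_t>\epsilon$ after $t_0$.* Otherwise, by continuity, a set of units of positive probability would. Their squared norms would grow by a factor of at least $1+4h\epsilon$ at every later step, contradicting Step 1.

*Eventually no unit has $q_t<-\epsilon$.* Suppose $q_t<-\epsilon$ and $q_{t+1}<-\epsilon$. By symmetry take $a<0<F$, and note that $\hat F\ge2\epsilon$.

If $|a|\le hF$, then $a'\ge0$ and $F_{\theta'}(w')\ge(1-Ch^2)F-o(1)|w|>0$, after enlarging $t_0$ if necessary. This gives $q_{t+1}\ge0$, which is impossible.

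So $|a'|=|a|-hF$. Projecting $w'$ onto $w$ gives $|w'|\ge|w|-h|a|\hat F$. The ratio $s=|a|/|w|$ therefore satisfies
$$s'\le\frac{s-h\hat F}{1-sh\hat F},\qquad\text{and so}\qquad\operatorname{artanh}s'\le\operatorname{artanh}s-2h\epsilon.$$
At time $t_0$, the ratio $s$ is a continuous function of the initial direction, so it is bounded away from $1$. A unit with $q_t<-\epsilon$ has satisfied this inequality at every time since $t_0$. Hence $t-t_0$ is bounded, uniformly over units.

*Conclusion.* At late times every unit has $|q_t|\le\epsilon$. Since $w$ never vanishes along the update segments, the map $w_0/|w_0|\mapsto w_t/|w_t|$ is homotopic to the identity of the sphere. It is therefore onto, and some unit has $|\hat F|\ge m_0$. For that unit, after normalization,
$$|\nabla q|^2=|\nabla\psi|^2-4q^2\ge\tfrac12m_0^2-4\epsilon^2.$$
Now (C.1) and (C.2) give $q_{t+1}>\epsilon$, a contradiction.

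**Step 3: Part 2.** If $\Omega=\{\bar\theta\}$, Sard's theorem gives (ii). So (i) fails.

**Step 4: Part 1.** We have $\mathbb E_{\pi_i}[\sigma'(w^\top x)x]=c_i\mu_i+\eta_i$, where $c_i\in[\gamma,1]$ and $\eta_i$ is the covariance of $\sigma'(w^\top x)$ with $x$. By Cauchy–Schwarz, $|\eta_i|\le\frac{1-\gamma}2\|\Sigma_i\|^{1/2}$. Separation therefore gives
$$|\nabla F_\theta(w)|\ge\kappa|\theta|\qquad(w\ne0).\tag{C.3}$$
Consequently
$$|f|^2=\mathbb E\big[F^2+a^2|\nabla F|^2\big]\ge2\kappa|\theta|\,|E_0|.$$
Also, $|\theta'|^2-|\theta|^2=-2hE_1+h^2|g|^2$ and $E_1-E_0=O(|f|^2)$. Together these give
$$|\theta|\,\big||\theta'|^2-|\theta|^2\big|=O(\omega^2).$$
Since $|\theta'-\theta|=O(\omega)$, it follows that $|\theta'|^3-|\theta|^3=O(\omega^2)$. So $|\theta_t|$ converges to some $\rho\ge0$.

Suppose $\rho>0$. Then (C.3) gives (i). At a critical point on the sphere, $|F_\theta|=|\nabla F_\theta|\ge\kappa\rho$, which gives (ii). This contradicts Step 2, so $\rho=0$. ∎

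For Corollary 5.2, linear units are smooth everywhere and also satisfy (C.3). Step 1 and the convergence of $|\theta_t|$ in Step 4 hold with sums in place of expectations. Step 1 of B.1, applied to the linear units, gives $\liminf|\sum_i\theta_{t,i}\mu_i|=0$. Since $s_{\min}>0$, the limit of $|\theta_t|$ is zero. ∎

## D. Proof of Theorem 4.3

**Step 1: Exact recursions.** Put $x=h\theta$, $p_\pm=h^2(a\pm w)^2/4$ and $y=p_+-p_-$. The updates become
$$p_\pm'=(1\pm x)^2p_\pm,\qquad x'=x-y'.$$
By Theorem 3.1, $|x|$ stays small. Define
$$U=x^2+(1+x)p_++(1-x)p_-,\qquad\ell=\log\frac U{2\sqrt{p_+p_-}}.$$
Then $U\asymp h^2|(a,w,\theta)|^2$, and direct substitution gives
$$U'=U-x^2(U-x^2),\qquad\ell'-\ell=\log\Big(1+\frac{x^4}{(1-x^2)U}\Big).\tag{D.1}$$
So $U$ is nonincreasing and $\ell$ is nondecreasing. The hypotheses make $U_0$ small and $\ell_0\ge\log(2/c)$ large. Each step changes $\log(p_+/p_-)$ by $4\operatorname{artanh}x$.

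Call a maximal run of times with $y\ge0$, or with $y<0$, a *swing*. The two kinds are treated symmetrically.

Every swing is finite. If $y\ge0$ forever, then $x$ is nonincreasing and bounded, so $y\to0$. A negative $x$ would eventually force $y<0$, so $x\ge0$. Then $y$ is nondecreasing, which forces $y=x=0$. This gives $\ell=0$, a contradiction.

**Step 2: Energy lost in a swing.** Take a swing other than the first, with $y\ge0$ and duration $T$. Let $\rho=\sqrt U$ and $\ell$ denote the values at its start. Below, $o(1)$ refers to $\rho\to0$ and $\ell\to\infty$, and sums run over the swing.

Throughout the swing, $p_-\le\rho^2e^{-\ell}$ and $y=O(\rho^2)$, and
$$U-x^2=(1+O(\rho))\,y+O(p_-).\tag{D.2}$$
At both ends $p_+/p_-=1+O(\rho)$, so $x^2=(1+o(1))U$ there. In between, $x$ decreases from positive to negative values. Thus $p_-$ first falls and then rises. Since $|p_-'-p_-|\ge|x|p_-$, we get $\sum|x|p_-=O(\rho^2e^{-\ell})$.

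The sum $\sum x_t^2y_t=\sum x_t^2(x_{t-1}-x_t)$ is a Riemann sum for $\int x^2dx$ with mesh $O(\rho^2)$. By (D.1) and (D.2), $U$ therefore falls by $O(\rho^3)$. So the end values of $x$ are $\pm(1+o(1))\rho$, and the fall is in fact $(\frac23+o(1))\rho^3$. Over the swing,
$$\Delta\log\rho=-\big(\tfrac13+o(1)\big)\rho.\tag{D.3}$$

**Step 3: Duration of a swing.** Since $\sum y=O(\rho)$, (D.2) gives $\sum(1-x^2/U)=O(1/\rho)+o(T)$. Hence
$$\sum|x|=(1+o(1))\rho T+O(1),\qquad\Delta\ell=(1+o(1))\rho^2T+O(\rho).$$
The quantity $\log(p_+/p_-)$ rises from $O(\rho)$ and returns to $O(\rho)$. It peaks when $x$ changes sign. There $p_+\asymp U$, so the peak value is $2\ell+O(\Delta\ell+1)$. Its total variation is $(4+o(1))\sum|x|$. Combining these estimates,
$$\rho T=(1+o(1))\ell,\qquad\Delta\log\ell=(1+o(1))\rho.\tag{D.4}$$

**Step 4: Summation over swings.** For small $c$ and $h$, these estimates apply to every swing after the first. By (D.3), $\rho\to0$ and the sum of $\rho$ over swings diverges. By (D.4), $\ell\to\infty$.

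Comparing (D.3) with (D.4) gives $\rho=\ell^{-1/3+o(1)}$. Then $T=(1+o(1))\Delta\ell/\rho^2=\ell^{2/3+o(1)}\Delta\ell$, so the elapsed time is $t=\ell^{5/3+o(1)}$. Therefore $\rho=t^{-1/5+o(1)}$. ∎
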